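# THE LARGEST GAP ON THE TIGHT FACE OF THE TREK-IDENTIFICATION PROGRAM IS ONE PER EIGHT NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturma and Drton test their latent-subgraph criterion with an integer program that packs disjoint paths to two target sets $Z$ and $P$, the paths to $Z$ being confined to a subgraph. Call an instance *tight* if its linear relaxation has value $|Z|+|P|$. They conjectured that a tight instance has an integer solution of that value. This was recently refuted by an instance with eight nodes and additive gap 1. We determine how large the failure can be. The largest gap of a tight instance on $n$ nodes is exactly $\lfloor n/8\rfloor$, with no assumption on cycles, demands or denominators. More finely, if $w$ nodes are neither sources nor targets, the largest gap is $\min\{|Z|,|P|,\lfloor w/2\rfloor,\lfloor(2|P|+w)/6\rfloor\}$. We then treat tight two-layer instances that satisfy the separation condition of the criterion. With at most $L$ latent variables and a separator of size at most $k$, their largest gap is $\min\{k,\lfloor L/3\rfloor\}$. When the separator is unbounded, it is NP-hard to approximate their integer optimum within any constant factor below 2, even for acyclic models. The factor 2 is attained by maximum flow.

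## 1. Introduction

1.1. **Path systems as certificates.** The latent-subgraph criterion of Sturma and Drton [2] certifies that effects in a linear structural equation model can be recovered from the observed covariances. Its certificate is a family of vertex-disjoint paths from allowed sources $Y_{\mathrm a}$ to targets $Z\cup P$ in a digraph $G$, where the paths to $Z$ must lie in a subgraph $G_1$. The certificate exists exactly when a program $\mathrm{Lp}(G,G_1,Z,P,Y_{\mathrm a})$ has an integer point of value $|Z|+|P|$. Conjecture 4.3 of [2] asserted that a fractional point of that value suffices.

1.2. **The question.** The conjecture is disproved in [1] by an instance on eight nodes. An enumeration there shows that eight is least among instances with two targets and a half-integral optimum supported on four paths. Other denominators, larger demands and two-layer instances are left open [1, Section 6].

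Disjoint copies of that instance lose one path for every eight nodes. A larger construction might use its nodes more economically, by letting one node take part in several obstructions. We show that no construction does.

The nearest classical results compare fractional and integral matchings in hypergraphs by their ratio, as in Füredi [6]. Integrality and obstructions for directed multiflows are studied in [4]. We know of no earlier bound on the additive gap of this program in terms of its size.

On the computational side, [1, Proposition 5.1] derives NP-hardness from the directed two-paths problem. That argument needs directed cycles, since two disjoint paths can be found in polynomial time in an acyclic graph [5]. Strong inapproximability for acyclic graphs is known when the number of terminal pairs is unbounded [3]. Here there are only two commodities.

1.3. **Results.** For tight instances we prove the following.

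- The largest gap is determined for all numbers of $Z$-targets, $P$-targets and inner nodes (Theorem 3.4). Attaining it uses a second eight-node counterexample, with three targets.
- The largest gap on $n$ nodes is $\lfloor n/8\rfloor$ (Theorem 3.5). In particular, no counterexample of any shape has fewer than eight nodes.
- On two-layer instances satisfying the separation condition, each unit of gap requires three latent variables, and three suffice (Theorem 5.2).
- On such instances, with acyclic model and unbounded separator, it is NP-hard to distinguish integer optimum $|Z|+|P|$ from the least possible value $\max\{|Z|,|P|\}$. This holds even when $|Z|/|P|$ tends to 1 (Theorem 5.3).

The main upper bound has two steps. We round *twice* the fractional flow, which yields two integral routings with few collisions. We then use the inclusion $G_1\subseteq G$ to let paths to $P$ begin along paths meant for $Z$. The first step uses the integer decomposition of flows [7]. The second is a rerouting argument in the spirit of Pym's linkage theorem [8].

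1.4. **What is not claimed.** The bounds concern tight instances, and Section 4 shows that this hypothesis is needed. In the two-layer examples we choose the allowed sources ourselves, subject to the separation condition. We do not claim that a run of the algorithm of [2] arrives at these instances, or that the models are unidentifiable.

## 2. The linear program

An *instance* consists of a digraph $G=(V,D)$, a subgraph $G_1=(V,D_1)$, disjoint sets $Z,P\subseteq V$ of *targets*, and a set $Y_{\mathrm a}\subseteq V$ of *sources*. The nodes of
$$W=V\setminus(Y_{\mathrm a}\cup Z\cup P)$$
are called *inner*.

Add a node $s$ with arcs to all sources, and a node $t$ with arcs from all targets. The program has two nonnegative $s$–$t$ flows $f^1$ and $f$. Their combined inflow at each node of $V$ is at most 1, and $f^1$ vanishes on $D\setminus D_1$ and on the arcs from $P$ to $t$. The objective is to maximise
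$$\sum_{z\in Z}f^1_{zt}+\sum_{p\in P}f_{pt}.$$
Write $\mathrm{val}$ and $\mathrm{val}_{\mathbb Z}$ for the real and integer optima. The *gap* is $\mathrm{val}-\mathrm{val}_{\mathbb Z}$, and the instance is *tight* if $\mathrm{val}=|Z|+|P|$.

We work with paths, which are simple and may consist of one node. A *$Z$-path* runs in $G_1$ from $Y_{\mathrm a}$ to $Z$. A *$P$-path* runs in $G$ from $Y_{\mathrm a}$ to $P$. A *linkage* is a family of vertex-disjoint paths, and a *system* is a linkage of $Z$-paths and $P$-paths.

By flow decomposition, $\mathrm{val}_{\mathbb Z}$ is the largest size of a system. Likewise, an instance is tight exactly when it has a *fractional system*: a family of positively weighted $Z$-paths and $P$-paths in which every node carries weight at most 1, and the paths ending at each target have total weight 1. In a fractional system, a target lies only on the paths that end there.

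We use two standard facts. The *throughput* of a node is the amount of flow visiting it.

**(F1)** Flows subject to integer lower and upper bounds on arc values and throughputs form a polytope with integer vertices. An integer flow with throughputs at most 1 is a linkage together with cycles [9].

**(F2)** Suppose a linkage from a set $Y$ into a set $T$ has end set $T_0$, and a larger linkage from $Y$ into $T$ exists. Then some linkage from $Y$ has end set $T_0\cup\{u\}$ with $u\in T\setminus T_0$. This is the augmenting-path form of Menger's theorem [10].

**Lemma 2.1.** *A tight instance has $\mathrm{val}_{\mathbb Z}\ge\max\{|Z|,|P|\}$. Its gap is therefore at most $\min\{|Z|,|P|\}$.*

*Proof.* Apply (F1) to either commodity alone. □

Call an instance *reduced* if no source is a target, no arc enters a source, and no arc leaves a target.

**Lemma 2.2.** *From a tight instance one can obtain, by deleting arcs and targets, a reduced tight instance with the same inner nodes and at least the same gap.*

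*Proof.* Take a fractional system. Delete every target that is also a source, together with the paths ending there. No other path contains a deleted node. Shorten each remaining path so that it starts at the last source it visits. Arcs entering sources or leaving targets are now unused, and we delete them.

The resulting instance is reduced and tight. Any of its systems extends to the original instance by adding a one-node path at each deleted target. Hence the gap has not decreased. □

## 3. The largest gap

3.1. **Two instances on eight nodes.** The instance $\mathcal C$ of [1] has sources $s_1,s_2$ and targets $Z=\{z\}$, $P=\{p\}$. It is the union of the paths
$$s_1\to w_{i1}\to w_{i2}\to z,\qquad s_2\to w_{1i}\to w_{2i}\to p\qquad(i=1,2).$$
The instance $\mathcal D$ has sources $a_1,a_2,b$ and targets $Z=\{z\}$, $P=\{p_1,p_2\}$. It is the union of the paths
$$a_i\to c_i\to z,\qquad a_i\to p_i,\qquad b\to c_i\to p_i\qquad(i=1,2).$$
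In each instance, $D_1$ consists of the arcs of the two displayed paths to $z$.

**Proposition 3.1.** *Both instances have eight nodes, are tight, and have gap 1. Their triples $(|Z|,|P|,|W|)$ are $(1,1,4)$ and $(1,2,2)$.*

*Proof.* Weight $1/2$ on every displayed path gives a fractional system. By Lemma 2.1, it remains to show that no system reaches all targets.

In $\mathcal C$, the first $Z$-path contains $s_1$ and both out-neighbours of $s_2$. The second contains both in-neighbours of $p$. In $\mathcal D$, a $Z$-path contains $a_i$ and $c_i$ for some $i$, and these are the only in-neighbours of $p_i$. □

The two $Z$-paths of $\mathcal D$ start at different sources. So a shared source, the feature on which [1, Section 6.2] bases a possible repair of the conjecture, is not necessary for failure.

3.2. **Rounding the doubled flow.** A *$Z$-linkage* is a linkage of $|Z|$ $Z$-paths, and a *$P$-linkage* is a linkage of $|P|$ $P$-paths. For linkages $R$ and $Q$, let $c(R,Q)$ be the number of inner nodes lying on both.

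**Lemma 3.2.** *A reduced tight instance has a $P$-linkage $R$ and $Z$-linkages $Q_1,Q_2$ such that $R$ and $Q_1$ have no source in common and*
$$c(R,Q_1)+c(R,Q_2)\le |W|/2.$$

*Proof.* Fix a fractional system. For $v\in W$, let $x_v$ and $y_v$ be the weights of the $Z$-paths and the $P$-paths through $v$. Then $x_v+y_v\le1$.

Replace every inner node by two copies, one used by the $Z$-paths and the other by the $P$-paths. Sources are not duplicated. In the union of the resulting paths, the weights define a single flow $\varphi$ with throughput at most 1 everywhere and exactly 1 at the targets. No arc enters a source, so every source-to-target path of this network stays in one copy. It therefore projects to a $Z$-path or a $P$-path.

Consider the flows in this network whose throughputs lie between the floor and the ceiling of those of $2\varphi$. For such a flow, let $\xi_v,\eta_v$ be the throughputs of the two copies of $v$. Put
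$$W^+=\{v\in W:\max\{x_v,y_v\}>1/2\}.$$
The linear function $\sum_{v\in W^+}(\xi_v+\eta_v)$ is at most $2|W^+|$ at $2\varphi$. By (F1), the same is true at some integer flow $\psi$ of this family. From now on $\xi,\eta$ refer to $\psi$.

If $v\notin W^+$, then $\xi_v\eta_v\le1$. If $v\in W^+$, then one of $\xi_v,\eta_v$ lies in $\{1,2\}$ and the other in $\{0,1\}$. In that case $(\xi_v-1)(\eta_v-1)\le0$, that is, $\xi_v\eta_v\le\xi_v+\eta_v-1$. Summing gives
$$\sum_{v\in W}\xi_v\eta_v\le|W|.\tag{1}$$

Use (F1) again to round all arc values and throughputs of $\psi/2$ up or down. This gives an integer flow $\psi_1$, and $\psi_2=\psi-\psi_1$ is another such rounding. Both have throughput at most 1 everywhere and exactly 1 at each target.

After cycles are discarded, $\psi_i$ projects to a $Z$-linkage $Q_i$ and a $P$-linkage $R_i$ with no common source. An inner node $v$ lies on at most $\xi_v$ of $Q_1,Q_2$ and at most $\eta_v$ of $R_1,R_2$. Thus (1) yields
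$$\sum_{i,j\in\{1,2\}}c(R_i,Q_j)\le|W|.$$
One of the two values of $i$ contributes at most $|W|/2$. Renumber so that it is $i=1$, and take $R=R_1$. □

3.3. **Exchanging sources.** The linkages $R$ and $Q_2$ may share many sources, even when they share no inner node. The next lemma uses $Q_1$ to recover half of $R$ in that situation.

**Lemma 3.3.** *In a reduced instance, let $R$ be a linkage of $r$ $P$-paths. Suppose that one $Z$-linkage $Q_1$ shares no source with $R$, and that a $Z$-linkage $Q_2$ shares no inner node with $R$. Then some system reaches all of $Z$ and at least $r/2$ nodes of $P$.*

*Proof.* Write $R=\{B_1,\dots,B_r\}$, where $B_i$ starts at $a_i$.

A *state* consists of a set $J\subseteq\{1,\dots,r\}$ and a node $u_i$ on $B_i$ for each $i\in J$. Its *reserved set* $U$ consists of

- the nodes of $B_i$ strictly after $u_i$, for $i\in J$;
- the nodes of $B_i$ strictly after $a_i$, for $i\notin J$.

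Put $T_0=Z\cup\{u_i:i\in J\}$. The state is *valid* if $G_1-U$ contains a linkage from $Y_{\mathrm a}$ with end set $T_0$. Continuing from each $u_i$ along $B_i$ then gives a system that reaches $Z$ and $|J|$ nodes of $P$. The state $J=\emptyset$ is valid, as $Q_2$ shows.

Choose a valid state with $|J|$ largest and, subject to that, $|U|$ smallest. Suppose that $|J|<r/2$.

Form a graph $G^*$ from $G_1$ by deleting all arcs leaving $T_0\cup U$ and adding, for each $i\notin J$, a new node $t_i$ and the arc $a_i\to t_i$. Let
$$T=T_0\cup U\cup\{t_i:i\notin J\}.$$
No arc of $G^*$ leaves a node of $T$. The linkage witnessing validity lies in $G^*$ and has $|Z|+|J|$ paths.

There is a larger linkage into $T$. Stop each path of $Q_1$ at its first node in $T$, and add the paths $a_i\to t_i$ for $i\notin J$. These paths are disjoint because $Q_1$ avoids every $a_i$. Their number is $|Z|+r-|J|>|Z|+|J|$.

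By (F2), $G^*$ has a linkage from $Y_{\mathrm a}$ with end set $T_0\cup\{u\}$, for some $u\in T\setminus T_0$. It meets $T$ only at its ends. There are three cases.

1. If $u=t_i$, the path ending at $u$ is $a_i\to t_i$. Replace it by the one-node path $a_i$, add $i$ to $J$, and set $u_i=a_i$.
2. If $u\in U$ lies on $B_i$ with $i\notin J$, add $i$ to $J$ and set $u_i=u$.
3. If $u\in U$ lies on $B_i$ with $i\in J$, discard the path ending at $u_i$ and replace $u_i$ by $u$.

In every case the new reserved set is contained in $U\setminus\{u\}$, so the new state is valid. The first two cases enlarge $J$. The third keeps $J$ and shrinks $U$. Each contradicts the choice of the state. □

3.4. **The exact bounds.**

**Theorem 3.4.** *Let $k,m,w$ be nonnegative integers. Among tight instances with $|Z|=k$, $|P|=m$ and $w$ inner nodes, the largest gap is*
$$\min\Bigl\{k,\ m,\ \Bigl\lfloor\frac w2\Bigr\rfloor,\ \Bigl\lfloor\frac{2m+w}6\Bigr\rfloor\Bigr\}.\tag{2}$$

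*Proof.* The expression is nondecreasing in $k$ and $m$. For the upper bound, Lemma 2.2 therefore lets us assume that the instance is reduced. Let $g$ be its gap, which is an integer. Lemma 2.1 gives $g\le k$ and $g\le m$.

Take $R,Q_1,Q_2$ from Lemma 3.2 and write $c_j=c(R,Q_j)$. Delete from $R$ the at most $c_1$ paths that meet $Q_1$. The rest form a system together with $Q_1$, so
$$g\le c_1.$$
At least $m-c_2$ paths of $R$ share no inner node with $Q_2$. Lemma 3.3, applied to these paths, gives $g\le m-(m-c_2)/2$. Hence
$$2g\le m+c_2.$$
Since $c_1+c_2\le w/2$, we obtain $g\le w/2$ and $3g\le m+w/2$. This proves the upper bound.

For attainment, let $g$ now denote (2), and put $j=\min\{g,m-g\}$. Take the disjoint union of $g-j$ copies of $\mathcal C$ and $j$ copies of $\mathcal D$. Both optima add over components, so this instance is tight with gap $g$. It has
$$|Z|=g\le k,\qquad |P|=g+j\le m,\qquad |W|=4g-2j=\max\{2g,\,6g-2m\}\le w.$$
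To reach the prescribed counts, add isolated inner nodes, and add targets each joined to a new source by an arc of $D_1$. The gap is unchanged. □

**Theorem 3.5.** *The largest gap of a tight instance on $n$ nodes is $\lfloor n/8\rfloor$. Given a tight instance, a system of at least $|Z|+|P|-\lfloor n/8\rfloor$ paths can be found in polynomial time.*

*Proof.* Pass to a reduced instance, with gap $g$. Its sources are distinct from its targets, and tightness gives $|Y_{\mathrm a}|\ge|Z|+|P|$. By Theorem 3.4,
$$n\ \ge\ 2|Z|+\bigl(2|P|+|W|\bigr)\ \ge\ 2g+6g.$$
The bound is attained by $\lfloor n/8\rfloor$ copies of $\mathcal C$ together with isolated nodes.

For the algorithm, solve the linear program and decompose its optimum into paths. Lemmas 2.1 and 3.2 need a bounded number of flow computations. The improvement step of Lemma 3.3 occurs at most $|P|+n$ times, since $J$ never shrinks and $U$ never grows. Take the largest system obtained and restore the one-node paths of Lemma 2.2. The number of targets it misses satisfies every inequality used for $g$. □

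## 4. Controls

The following checks show where the hypotheses enter, and that equality has more than one cause.

4.1. **The inclusion $G_1\subseteq G$ is responsible for the constant.** Suppose that $P$-paths were confined to a second subgraph, not required to contain $G_1$. Lemmas 2.1, 2.2 and 3.2 would still hold with the same proofs. They give $g\le\min\{|Z|,|P|,|W|/2\}$, and hence $g\le n/6$.

This weaker bound would be attained. Allow the first commodity only the paths $a_i\to c_i\to z$, and the second only the paths $a_{3-i}\to c_i\to p$, for $i=1,2$. Weight $1/2$ on each is feasible, but any two of them meet. So this variant has largest gap $\lfloor n/6\rfloor$, and Lemma 3.3 accounts for the whole difference.

4.2. **Tightness is needed.** Delete $z$ from $\mathcal C$ and set $Z=\{w_{12},w_{22}\}$. The half-integral point still has value 2. Two $Z$-paths would share $s_1$, and a disjoint $Z$-path and $P$-path would extend to a system of size 2 in $\mathcal C$. This instance has seven nodes and gap 1. It is not tight, since it has three targets and two sources.

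4.3. **Extremal instances need not be disjoint unions.** Take sources $a_1,a_2,a_3,b_1,b_2$ and targets $Z=\{z_1,z_2\}$, $P=\{p_1,p_2,p_3\}$. For $i\le3$ and $j\le2$, use the following weighted paths. The first two rows make up $G_1$.

| path | weight |
|---|---|
| $a_i\to c_i\to z_j$ | $1/6$ |
| $a_i\to d_i\to z_j$ | $1/6$ |
| $a_i\to p_i$ | $1/3$ |
| $b_j\to c_i\to d_i\to p_i$ | $1/3$ |

This is a fractional system on sixteen nodes. Every $Z$-path from $a_i$ cuts off $p_i$, so $\mathrm{val}_{\mathbb Z}=3$. The instance is connected and has gap $2=16/8$.

## 5. Two-layer instances

5.1. **The separation condition.** Let $M$ be a model graph with observed nodes $\mathcal O$ and latent nodes $\mathcal L$. Its *two-layer graph* $G$ has nodes $v$ and $v'$ for every node $v$ of $M$. Its arcs are

- $v\to v'$ for every $v$;
- $v\to h$ for every arc $h\to v$ of $M$ with $h$ latent;
- $u'\to v'$ for every arc $u\to v$ of $M$.

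The subgraph $G_1$ omits exactly the arcs $u'\to v'$ with $u$ observed. This is the construction of [2] recalled in [1, Section 6.1]. A trek from $y$ to $v$ corresponds to a path from $y$ to $v'$, so we place the targets in the primed layer. (They are described as unprimed in [1], but an unprimed observed node has no incoming arc.)

**Definition 5.1.** A *separated instance* is a two-layer instance with sources $Y_{\mathrm a}\subseteq\mathcal O$ and targets $Z,P\subseteq\mathcal O'$, together with sets $H_1,H_2\subseteq\mathcal L$. We require that the *separator* $K=H_1\cup H_2'$ has size $|Z|$ and meets every $Z$-path.

These requirements come from conditions (i) and (ii) of the criterion [2, Definition 3.4]. They say that $|Z|=|H_1|+|H_2|$, and that $(H_1,H_2)$ trek-separates the sources from $Z$ in the latent subgraph.

5.2. **Three latent variables for each missing path.**

**Theorem 5.2.** *Among tight separated instances with $|\mathcal L|\le L$ and $|H_1|+|H_2|\le k$, the largest gap is $\min\{k,\lfloor L/3\rfloor\}$. It is attained by an acyclic model.*

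*Proof.* Lemma 2.1 gives the bound $k$. For the other bound, fix a fractional system.

Its $Z$-paths have total weight $|K|$, and each meets $K$. Hence each meets $K$ exactly once, they saturate $K$, and its $P$-paths avoid $K$. Cut every $Z$-path at $K$ into a *prefix* and a *suffix*.

In $G_1-K$, let $S$ be the set of nodes reachable from $Y_{\mathrm a}$, and let $T$ be the set of nodes from which $Z$ is reachable. These sets are disjoint. Apart from their nodes in $K$, prefixes lie in $S$ and suffixes lie in $T$. Put $B=S\cap\mathcal L'$ and $A=T\cap\mathcal L'$. Then
$$|A|+|B|+|H_2|\le L.$$

*Before the separator.* Let $\zeta$ be the weight of the prefixes meeting $B$, and $\pi$ the weight of the $P$-paths meeting $B$. Then $\zeta+\pi\le|B|$. No arc leaves the primed layer, so a prefix meeting $B$ ends in $H_2'$, and $\zeta\le|H_2|$. Discard the lighter of these two families. Its weight is
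$$\delta\le\min\{|H_2|,\,|B|/2\}\le(|H_2|+|B|)/3.$$
Let $F$ be the union of the remaining prefixes and $P$-paths.

We claim that every path of $F$ ending in $K$ lies in $G_1$. Suppose one does not, and consider its last arc that belongs to no remaining prefix. This arc occurs at or after an arc outside $G_1$, so its head $v$ is primed. The arc belongs to a remaining $P$-path, so $v\notin K$. The next arc therefore exists and belongs to a remaining prefix. Thus $v\in S$, and $v$ is latent because a $G_1$-arc leaves it. So $v\in B$ lies on both a remaining prefix and a remaining $P$-path, which is impossible.

The remaining weights form a flow in $F$ from $Y_{\mathrm a}$ to $K\cup P$, of value $|Z|+|P|-\delta$. Write it as a convex combination of integer flows by (F1). This gives a random linkage $R$ of that expected size, which uses each node with probability at most its throughput.

*After the separator.* In the same way, all the original suffixes give a random linkage $Q$ in $G_1$ from $K$ onto $Z$. Choose it independently of $R$.

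A node outside $K$ that lies on both a suffix and $F$ belongs to $T$, and so lies on a $P$-path. It is primed, since every unprimed node of a $P$-path is in $S$. It is not in $Z$, so it has an outgoing $G_1$-arc. Hence it belongs to $A$.

For a node of $A$, the probabilities of lying on $Q$ and on $R$ sum to at most 1. It therefore lies on both with probability at most $1/4$.

Delete each path of $R$ that meets $Q$ outside $K$. Extend the surviving paths that end in $K$ along $Q$. By the claim, the result is a system. Taking expectations bounds the gap by
$$\delta+\frac{|A|}4\le\frac{|H_2|+|B|+|A|}3\le\frac L3.$$

*Attainment.* Take latent nodes $c_1,c_2,h$, observed nodes $a_1,a_2,b,z,p_1,p_2$, and the arcs
$$b\to c_i,\quad c_i\to a_i,\quad c_i\to h,\quad c_i\to p_i,\quad a_i\to p_i\quad(i=1,2),\qquad h\to z.$$
This model is acyclic. Put $Y_{\mathrm a}=\{a_1,a_2,b\}$, $Z=\{z'\}$, $P=\{p_1',p_2'\}$, $H_1=\emptyset$ and $H_2=\{h\}$. The instance is separated. It is tight, by weight $1/2$ on each of
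$$a_i\to c_i\to c_i'\to h'\to z',\qquad a_i\to a_i'\to p_i',\qquad b\to b'\to c_i'\to p_i'.$$
The paths of the first kind are the only $Z$-paths, and every $P$-path to $p_i'$ contains $a_i$ or $c_i'$. So the gap is 1. Now take $\min\{k,\lfloor L/3\rfloor\}$ disjoint copies. □

In particular, the conjecture of [2] holds on separated instances with at most two latent variables, and fails with three.

5.3. **The factor two cannot be improved.** Lemma 2.1 approximates $\mathrm{val}_{\mathbb Z}$ within a factor 2 by ignoring one commodity. The next theorem shows that finding even one further path is hard.

**Theorem 5.3.** *Fix $0<\varepsilon<1$. Consider tight separated instances with an acyclic model graph and*
$$|P|-|P|^\varepsilon\le|Z|\le|P|.$$
*It is NP-hard to distinguish those with $\mathrm{val}_{\mathbb Z}=|Z|+|P|$ from those with $\mathrm{val}_{\mathbb Z}=|P|$. Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\mathrm{val}_{\mathbb Z}$ on these instances within a constant factor below 2.*

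We use Zuckerman's theorem [11], which derandomises a result of Håstad, in its gap form. For every fixed $0<\theta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\theta}$ from those with independence number at most $n^\theta$. The chains of binary choices below follow Even, Itai and Shamir [12].

*Proof.* Put $\theta=\varepsilon/(1+\varepsilon)$. Let $\Gamma$ be a graph with $n$ vertices and edges $e_1,\dots,e_m$. Set
$$N=\lceil n^{1-\theta}\rceil,\qquad \alpha=\lfloor n^\theta\rfloor,\qquad k=N-\alpha.$$
Then $\alpha\le N^\varepsilon$. We may assume that $n$ is large enough that $k\ge1$ and $N\le n/2$.

*The model.* There are $k$ stages. Stage $i$ has latent *junctions* $h_{i,0},\dots,h_{i,m}$. For each $j$ and each end $v$ of $e_j$, it has a latent *check* $c_{i,j,v}$ with arcs
$$h_{i,j-1}\to c_{i,j,v}\to h_{i,j}.$$
It also has observed nodes $y_i,z_i$, with arcs $h_{i,0}\to y_i$ and $h_{i,m}\to z_i$.

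For each vertex $v$ of $\Gamma$, add observed nodes $b_{v,0},\dots,b_{v,k}$. Join $b_{v,i-1}$ to $b_{v,i}$ by a path through the checks $c_{i,j,v}$ in increasing order of $j$, placing a new observed node between consecutive checks. The concatenation of these paths is the *wire* of $v$. Finally, add observed nodes $p_1,\dots,p_N$ and all arcs $b_{v,k}\to p_l$.

The model is acyclic, since every arc respects the order of the stages and of the indices $j$. Put
$$Y_{\mathrm a}=\{y_i\}_i\cup\{b_{v,0}\}_v,\quad Z=\{z_i'\}_i,\quad P=\{p_l'\}_l,\quad H_1=\{h_{i,0}\}_i,\quad H_2=\emptyset.$$

A path from a source to a target begins either $y_i\to h_{i,0}\to h_{i,0}'$ or $b_{v,0}\to b_{v,0}'$, and then stays in the primed layer. We omit primes from here on.

A $Z$-path cannot continue from an observed node in that layer. So a $Z$-path to $z_i$ starts at $y_i$, visits every junction of stage $i$, and chooses one check for each edge of $\Gamma$. In particular, the instance is separated.

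*The instance is tight.* Send one unit through each stage, dividing it equally at every pair of checks. Send $N/n\le1/2$ along each wire, and divide it equally among the $N$ targets in $P$.

*A large independent set.* Suppose that $I$ is independent and $|I|=N$. In every stage, choose for each edge an end outside $I$. The wires of $I$ are then free, and can be joined to distinct nodes of $P$. Thus $\mathrm{val}_{\mathbb Z}=k+N$.

*No large independent set.* Suppose that the independence number is at most $\alpha$. A system without a $Z$-path has at most $N$ paths. Consider a system containing a $Z$-path $Q$ to $z_i$.

At most $i$ of its paths end in $\{z_1,\dots,z_i\}$, and at most $k-i$ start in $\{y_{i+1},\dots,y_k\}$. Every other path starts before stage $i$ and ends in $P$, so it visits some node $b_{v,i-1}$. It must then follow the wire of $v$ through the whole stage, because all other exits lead to junctions on $Q$.

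Distinct paths give distinct vertices $v$. These vertices are independent, since $Q$ occupies one check of every edge. The system therefore has at most
$$i+(k-i)+\alpha=N$$
paths. By Lemma 2.1, $\mathrm{val}_{\mathbb Z}=N$.

The construction takes polynomial time, and the ratio $(k+N)/N$ tends to 2. □

## 6. What remains open

6.1. **The extremal instances.** Equality in the proof of Theorem 3.5 shows that an eight-node counterexample has $(|Z|,|P|,|W|)$ equal to $(1,1,4)$ or $(1,2,2)$. Section 4.3 shows that larger extremal instances can be connected. We have not classified them, and we have not determined the largest gap of instances that are not tight.

6.2. **Equal demands.** The proof of Theorem 5.3 takes $|Z|$ slightly smaller than $|P|$. We do not know whether, for acyclic graphs with $|Z|=|P|=N$, it is NP-hard to distinguish integer optimum $2N$ from exactly $N$.

## 7. Verification

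The proofs are ordinary mathematical arguments and have not been machine-checked. None relies on an enumeration or a numerical computation. Their external inputs are flow decomposition, (F1), (F2), the polynomial-time solvability of linear programs and flow problems, and, for Theorem 5.3, the stated theorem of [11].
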